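# Manufactured Mispricing in Structural Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural deep learning separates risk from mispricing by fitting a machine learner to each cross-section of returns and applying principal components to the fitted values. We prove that this design reports mispricing in markets that have none, whichever learner is used, once the learner outperforms linear regression by selecting features. The error does not vanish with the number of periods, and it can imply an unbounded Sharpe ratio. The transition is sharp. Suppose the betas of $N$ assets are step functions with $p$ jumps. A linear learner has mean squared error of order $\sqrt{p/N}$ and creates no alpha in the limit. Every learner that improves on this error by a large enough constant creates a squared Sharpe ratio of order at least $p$. For smooth single-index betas, escaping the curse of dimensionality has a similar price. Reversing the order of learning and pricing removes the problem, also in time-varying models.

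Key words: latent factors, mispricing, neural network, feature learning, impossibility theorem, Fama–MacBeth regression

## 1 Introduction

This paper asks whether period-by-period machine learning can tell mispricing from compensation for risk. Fan, Ke, Liao and Neuhierl (2022), henceforth FKLN, train a network on each cross-section, average the fitted returns over time, and remove the leading principal components. The remainder is their estimate of alpha. They suggest that other learners, such as random forests, can replace the network.

The economics sets a demanding scale. With unit idiosyncratic variance, an alpha with cross-sectional mean square $\|\alpha\|^2$ offers a factor-neutral squared Sharpe ratio of $N\|\alpha\|^2$. Arbitrage pricing theory requires this quantity to stay bounded (Ross, 1976). An informative estimator therefore needs mean squared error $o(1/N)$.

The bound in Theorem 4.2 of FKLN contains a term of order at least $p/N$, where $p$ is the complexity of the network. This term does not decrease with the number of periods $T$, and it leaves room for a false squared Sharpe ratio of order $p$. For a linear sieve with $p$ terms, the corresponding error is only $p/(NT)+p/N^2$ (Chen, Roussanov and Wang, 2021). One might attribute the gap to a loose proof or to a particular way of training.

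We show that the gap is unavoidable. Our lower bound covers every measurable, possibly randomized, map from one cross-section to fitted returns. It holds in markets with zero alpha, constant parameters, $K\ge2$ strong Gaussian factors and known $K$. For betas with $p$ unknown breakpoints, the results are as follows.

| Learner | Error in one cross-section | Worst-case false squared Sharpe ratio as $T\to\infty$ |
|---|---|---|
| Fixed portfolio sorts | $\le C\sqrt{p/N}$ | $0$ |
| Any learner | $\le c\sqrt{p/N}$ | $\ge cp$ |
| Estimated breakpoints | $\le Cp\log N/N$ | $\le Cp\log N$ |

Networks with $O(p)$ parameters represent these betas. Up to logarithms, an error as large as their whole single-period error thus survives any amount of averaging.

The mechanism is simple. A feature of the beta function enters returns multiplied by a factor realization. An accurate learner must reproduce the feature when this product is large. When the product is small, the learner cannot locate the feature among the many candidates. Its response is therefore nonlinear in the factors, like the payoff of an option, and the pricing step records the price of this payoff as alpha.

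The difficulty is that a learner can estimate the factors and try to offset its errors across states. We rule this out with a differential identity. It shows that the response to weak features must equal the response to strong features, up to the false alpha.

Finally, we show that the data contain the missing information. If raw returns are first discounted over time and the learner is applied once at the end, the complexity term falls from $p/N$ to $p/(NT)$, up to logarithms. This holds with smoothly varying alphas and betas, and the betas need no cross-sectional structure.

### Related Literature

Cross-sectional fitting followed by averaging goes back to Fama and MacBeth (1973). Linear projections are combined with principal components by Fan, Liao and Wang (2016), Kim, Korajczyk and Neuhierl (2021), Chen, Roussanov and Wang (2021) and Choi and Yuan (2025). Our theorem explains why the pooled rates in this literature do not extend to adaptive first steps. Liao, Ma, Neuhierl and Schilling (2025) study pooled networks, which lie outside our lower bound.

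It is well known that averaging does not remove bias; see Rosenblatt and Nadler (2016). The closest general results are the bias–variance lower bounds of Derumigny and Schmidt-Hieber (2023). A lower bound on bias does not answer our question, because a bias that is linear in the factors has price zero, however large it is. We must bound the priced nonlinear part of the bias.

Several ingredients are classical. Sparse perturbations separate linear from nonlinear estimators in Donoho and Johnstone (1998). Our detection calculation uses the second-moment method of Ingster and Suslina (2003). The equation $JH=0$ in Appendix A.2 is a Gaussian version of the range condition of John (1938). We duplicate a Gaussian sample as in Nemirovski (2000). Removing factors before testing or shrinking alphas is the order used by Giglio, Liao and Xiu (2021) and Da, Nagel and Xiu (2024), and Algorithm 3.1 builds on that idea.

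## 2 The Model

### 2.1 The factor pricing model

For $a,b\in\mathbb R^N$, write $\langle a,b\rangle=a'b/N$ and $\|a\|^2=\langle a,a\rangle$. The Euclidean norm is $|a|$. For a matrix with $K$ columns, $\|\cdot\|$ is the largest column norm.

Excess returns in the estimation window follow

$$y_t=\alpha_t+B_tf_t+u_t,\qquad t=1,\dots,T. \tag{2.1}$$

The factors $f_t\sim N(\lambda_t,I_K)$ and the errors $u_t\sim N(0,I_N)$ are all independent. The number $K\ge2$ is fixed. We condition on firm characteristics, and identify a function of characteristics with its vector of $N$ values.

For the lower bounds, the simplest case of (2.1) suffices. Given a class $\mathcal G\subset\mathbb R^N$ of beta functions, a *fair market* has

- $\alpha_t=0$;
- $\lambda_t=\lambda$ with $|\lambda|\le1$;
- $B_t=B$, with columns in $\mathcal G$ and the eigenvalues of $B'B/N$ in $[1/4,4]$.

Let $P$ be the projection on the columns of $B$. The linear discount factor is

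$$w(f)=1-\lambda'(f-\lambda),\qquad \mathbb Ew(f_t)=1,\qquad \mathbb E[w(f_t)f_t]=0. \tag{2.2}$$

### 2.2 Period-by-period machine learning

A *learner* is any measurable map $y_t\mapsto\widehat m_t\in\mathbb R^N$. It may depend on the characteristics, on $\mathcal G$ and on fresh randomness in each period. Its target in a fair market is the spot expected return $Bf_t$, and its error is $\varepsilon_t=\widehat m_t-Bf_t$. Its *risk* is the supremum of $\mathbb E\|\varepsilon_t\|^2$ over fair markets.

## 3 The Methodology

### 3.1 Learning before pricing

Fix weights $\omega_t\ge0$ that sum to one, such as kernel weights. Let $\bar m=\sum_t\omega_t\widehat m_t$. Let $\widehat P$ be the projection on the top $K$ eigenvectors of $\sum_t\omega_t(\widehat m_t-\bar m)(\widehat m_t-\bar m)'$. The estimator in Algorithm 3.1 of FKLN is

$$\widehat\alpha=(I-\widehat P)\bar m .$$

We also study $\widehat\alpha^{\mathrm{obs}}$, the intercept in the weighted time-series regression of $\widehat m_t$ on $f_t$. It is available when the factors are observed.

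### 3.2 Pricing before learning

Fix a target date $t_0\in\{1,\dots,T+1\}$ and put $v_t=(t-t_0)/T$. The choice $t_0=T+1$ gives a forecast.

**Algorithm 3.1.**

**S1. Factors.** Let $\widetilde b_1,\dots,\widetilde b_K$ be the top eigenvectors of the sample covariance of raw returns in odd periods, scaled so that $\|\widetilde b_k\|=1$. Let $\widetilde P$ be the projection on them. For even $t$, set $\widetilde f_t=(\langle\widetilde b_k,y_t\rangle)_{k\le K}$.

**S2. Discounting.** Choose weights $w_t$ on the even periods to minimize $\tau^2=\sum w_t^2$ subject to

$$\sum w_t=1,\qquad \sum w_tv_t=0,\qquad \sum w_t\widetilde f_t=0,\qquad \sum w_tv_t\widetilde f_t=0 .$$

Draw an independent $u_0\sim N(0,I_N)$ and set $y^\circ=\sum w_ty_t+\tau\widetilde Pu_0$.

**S3. Learning.** Fit the learner once to $y^\circ$, and call the result $\widetilde\alpha$.

The added noise restores the $K$ directions removed by discounting. The learner then faces an ordinary regression problem.

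## 4 Asymptotic Theory

Throughout, $c$ and $C$ are positive constants that depend only on $K$, unless stated otherwise. The length of the window enters through

$$T_\omega=\Big(\sum_t\omega_t^2\Big)^{-1},\qquad \eta_T^2=\frac{\log(eT_\omega)}{T_\omega}.$$

With equal weights, $T_\omega=T$. The first result identifies what the two estimators of Section 3.1 measure.

**Theorem 4.1** (The price of learning error). *Consider a fair market and a learner with $\mathbb E\|\varepsilon_t\|^2\le r^2$. Let $\pi=\mathbb E[w(f_t)\varepsilon_t]$. If $T_\omega\ge C$, then with probability at least $0.9$,*

$$\|\widehat\alpha^{\mathrm{obs}}-\pi\|\le Cr\eta_T,\qquad \|\widehat\alpha-(I-P)\pi\|\le C(r^2+r\eta_T).$$

By (2.2), every linear learner has $\pi=0$. We next describe classes on which a learner can gain by selecting features. A perturbation of the betas makes $S$ selections, each from $M\ge2$ candidate features, and each feature carries $n$ coefficients.

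**Assumption 4.1** (Feature selection at amplitude $A$). *There are vectors $b_1,\dots,b_K$ and $\phi_{s,l,j}$, for $s\le S$, $l\le M$ and $j\le n$, with the following properties.*

*(i) Each of the two families has a Gram matrix, under $\langle\cdot,\cdot\rangle$, with eigenvalues in $[1/2,2]$.*

*(ii) The class $\mathcal G$ contains $b_k+z\psi$ for all $k\le K$, all $|z|\le A$ and all*

$$\psi=\frac1{\sqrt{Sn}}\sum_{s\le S}\sum_{j\le n}\xi_{s,j}\,\phi_{s,l_s,j},\qquad l_s\le M,\quad \xi_{s,j}=\pm1. \tag{4.1}$$

Two quantities govern the result:

$$D=SMn,\qquad \Xi=S\max\Big\{1,\frac{\sqrt n}{\log(eM)}\Big\}.$$

On the betas in (ii), linear regression on all the $b_k$ and all $D$ candidates has risk $(D+K)/N$. The main theorem says that beating this regression by a large enough constant costs a false squared Sharpe ratio of order $\Xi$.

**Theorem 4.2** (Manufactured mispricing). *There are constants $C_0,c_0,c_1>0$, depending only on $K$, with the following property. Suppose Assumption 4.1 holds with $A=C_0r$, where*

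$$\Xi/N\le r^2\le c_0D/N .$$

*Take any learner with risk at most $r^2$.*

*(i) There is a fair market in which, whenever $\eta_T^2\le c_0\Xi/(Nr^2)$,*

$$\mathbb P\big(N\|\widehat\alpha^{\mathrm{obs}}\|^2\ge c_1\Xi\big)\ge0.9 .$$

*Suppose in addition that $r^2\le c_0\sqrt{\Xi/N}$.*

*(ii) Statement (i) holds for the latent-factor estimator $\widehat\alpha$.*

*(iii) There is a fair market in which the $(K+1)$th largest eigenvalue of $\operatorname{var}(\widehat m_t)$ is at least $c_1\Xi$.*

The markets do not depend on $T$. The additional condition is implied by the familiar requirement $r=o(N^{-1/4})$.

The $(K+1)$th eigenvalue equals one for raw returns and zero for true spot returns. Part (iii) therefore says that the learner also manufactures a factor when $\Xi$ is large. Extracting more than $K$ components may absorb the false alpha, but the extra components need not correspond to any common risk in the market.

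The order $\Xi$ is exact up to logarithms.

**Theorem 4.3** (Sharpness). *Let $\mathcal G$ consist of the vectors in Assumption 4.1(ii). Some learner has risk at most $r^2=CS\{n+\log(eM)\}/N$ and the following property. If $r^4\le\Xi/N$ and $\eta_T^2\le c_0\Xi/(Nr^2)$, then in every fair market*

$$\mathbb P\big(N\|\widehat\alpha\|^2\le C\,\Xi\log^{3/2}(eM)\big)\ge0.9 .$$

We now apply Theorem 4.2 to two standard classes. First, order the assets by one characteristic, without ties. Let $\mathcal S_p$ be the set of vectors with at most $p$ jumps and entries bounded by $2\sqrt K$. Each is represented by a tree with $p+1$ leaves, or by a ReLU network with $2p$ hidden units.

**Theorem 4.4** (A sharp transition). *Let $\mathcal G=\mathcal S_p$ with $4\le p\le c^2N$.*

*(i) Averaging within fixed bins has risk at most $C\sqrt{p/N}$. In every fair market it gives $\widehat\alpha\to0$ in probability as $T_\omega\to\infty$.*

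*(ii) For every learner with risk $r^2\le c\sqrt{p/N}$, there is a fair market in which $\mathbb P(N\|\widehat\alpha\|^2\ge cp)\ge0.9$ whenever $\eta_T^2\le cp/(p+Nr^2)$.*

*(iii) Suppose $p\log N\le N$. Some learner has risk at most $Cp\log N/N$ and satisfies $\mathbb P(N\|\widehat\alpha\|^2\le Cp\log N)\ge0.9$ in every fair market, once $T_\omega\ge C$.*

For a learner with risk $p/N$ up to logarithms, part (ii) already applies to windows of polylogarithmic length.

The phenomenon does not rely on jumps. Let the characteristics $x_i$ be independent and uniform on $[0,1]^d$, with $d\ge2$. Let $\mathcal I_\kappa$ consist of the functions $b(x_1)+g(a'x)$. Here $b$ is a polynomial of degree less than $K$ with $L^2[0,1]$ norm at most one, $|a|=1$, and $g$ has Hölder norm of order $\kappa$ at most one. Linear sieves attain risk of order $N^{-2\kappa/(2\kappa+d)}$ on this class. The case for deep learning rests on rates such as $N^{-2\kappa/(2\kappa+1)}$, which do not depend on $d$ (Bauer and Kohler, 2019; Schmidt-Hieber, 2020).

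**Theorem 4.5** (The cost of escaping the curse of dimensionality). *Let $\mathcal G=\mathcal I_\kappa$, and let the constants depend also on $d$ and $\kappa$. Let $r=r_N$ satisfy*

$$N^{-2\kappa/(2\kappa+1)}\le r^2\le cN^{-2\kappa/(2\kappa+d)} .$$

*With probability tending to one over the characteristics, the following holds. For every learner with risk at most $r^2$ there is a fair market in which, for all large $T_\omega$, with probability at least $0.9$,*

$$N\|\widehat\alpha^{\mathrm{obs}}\|^2\ge c\max\Big\{1,\ \frac{(Nr^{2+d/\kappa})^{-1/(2d-2)}}{\log N}\Big\}.$$

*The same holds for $\widehat\alpha$ if also $r^2\le cN^{-1/2}$.*

In particular, let $\kappa>1/2$. Any learner that attains the dimension-free rate up to logarithms manufactures a squared Sharpe ratio of at least $N^{1/(4\kappa+2)}$, up to logarithms.

The last result concerns Algorithm 3.1 in the time-varying model. The number $h$ below plays the role of the bandwidth, that is, the window length as a fraction of the full sample.

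**Assumption 4.2** (Smooth variation). *Let $\alpha=\alpha_{t_0}$ and $B=B_{t_0}$. We have $B'\alpha=0$, and the eigenvalues of $B'B/N$ lie in $[1/4,4]$. For some $\dot\alpha$ and $\dot B$, uniformly in $t$,*

$$\|\alpha_t-\alpha-hv_t\dot\alpha\|+\|B_t-B-hv_t\dot B\|=O(h^2),$$

*and $\|\alpha\|$, $\|\dot\alpha\|$, $\|\dot B\|$ and $|\lambda_t|$ are bounded.*

**Theorem 4.6** (Pricing before learning). *Suppose Assumption 4.2 holds, $N,T\to\infty$ and $h\to0$. Put $\vartheta=h+T^{-1/2}+N^{-1/2}$. Then*

$$y^\circ=\alpha+\zeta+\tau u,$$

*where $u\sim N(0,I_N)$ is independent of $(\zeta,\tau)$, and*

$$\tau=O_P(T^{-1/2}),\qquad \|\zeta\|=O_P\big(h^2+\vartheta(N^{-1/2}+\|\alpha\|)\big).$$

*If S3 is least squares over a finite set $\mathcal N$, such as a discretized network class, then*

$$\|\widetilde\alpha-\alpha\|=O_P\Big(\min_{a\in\mathcal N}\|a-\alpha\|+\sqrt{\frac{\log|\mathcal N|}{NT}}+h^2+\vartheta(N^{-1/2}+\|\alpha\|)\Big).$$

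Suppose $N\|\alpha\|^2=O(1)$ and the approximation error is $o(N^{-1/2})$. Then $N\|\widetilde\alpha-\alpha\|^2\to0$ in probability, provided $\log|\mathcal N|=o(T)$ and $Nh^4\to0$. The complexity of the betas plays no role. In the fair markets of Theorem 4.4, a discretization of $\mathcal S_p$ containing zero gives $N\|\widetilde\alpha\|^2=O_P(p\log(NT)/T+1/N)$, in place of the lower bound $cp$.

## 5 Conclusion

Learning each cross-section accurately conflicts with measuring mispricing from the fitted values. Gains from feature selection make the fit nonlinear in the factors, and the pricing step reports that nonlinearity as alpha. The conflict disappears when periods are combined before features are selected.

Our lower bounds are worst-case statements with uncalibrated constants. They do not determine how much of any published estimate is manufactured. They also do not cover learners that share information across periods. Theorem 4.6 uses homoskedastic Gaussian errors, and its extension to other errors remains open.

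## A Technical proofs

We use two published results.

- *Davis–Kahan* (Yu, Wang and Samworth, 2015). Let $\Sigma$ be positive semidefinite of rank $K$, with smallest nonzero eigenvalue $\mu$, and let $\Sigma_1$ be symmetric. Their top-$K$ eigenprojections differ in operator norm by at most $C\|\Sigma_1-\Sigma\|_{\mathrm{op}}/\mu$.
- *Matrix Chernoff* (Tropp, 2012). Take $N$ i.i.d. vectors in $\mathbb R^D$ with identity second moment and squared length at most $L$. Their sample second moment has all eigenvalues in $[1/2,2]$, except with probability at most $2De^{-cN/L}$.

### A.1 Proof of Theorem 4.1

Bars denote weighted averages. Let $\widehat\Sigma$ be the weighted covariance of $f_t$, and let $\varrho^2=\sum_t\omega_t\|\varepsilon_t\|^2$. By Markov's inequality, with probability at least $0.9$,

$$|\bar f-\lambda|+\|\widehat\Sigma-I\|_{\mathrm{op}}\le C\eta_T,\qquad \varrho\le Cr,$$

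$$\|\bar\varepsilon-\mathbb E\varepsilon\|+\max_k\|\overline{f_k\varepsilon}-\mathbb Ef_k\varepsilon\|\le Cr\eta_T .$$

For the last term, split according to whether $|f|\le C\sqrt{\log(eT_\omega)}$. The truncated average has variance at most $Cr^2\eta_T^2$. The remainder has expected norm at most $Cr/\sqrt{T_\omega}$, by Cauchy–Schwarz and the Gaussian tail bound.

Write the weighted regression as $\varepsilon_t=a_0+A_1f_t+e_t$. Then

$$\widehat\alpha^{\mathrm{obs}}=a_0=\bar\varepsilon-\widehat{\operatorname{cov}}(\varepsilon,f)\widehat\Sigma^{-1}\bar f,\qquad \pi=\mathbb E\varepsilon-\operatorname{cov}(\varepsilon,f)\lambda .$$

This gives the first bound, and also $\|a_0\|+\|A_1\|\le C\varrho$.

Put $B_1=B+A_1$, and let $P_1$ be the projection on its columns. The weighted covariance of $\widehat m_t$ equals $B_1\widehat\Sigma B_1'+\sum_t\omega_te_te_t'$. The second term has operator norm at most $N\varrho^2$. If $\varrho\le c$, Davis–Kahan gives

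$$\|\widehat P-P_1\|_{\mathrm{op}}\le C\varrho^2,\qquad \|P_1-P\|_{\mathrm{op}}\le C\varrho .$$

Since $\widehat\alpha=(I-\widehat P)a_0+(P_1-\widehat P)B_1\bar f$, we obtain $\|\widehat\alpha-(I-P)a_0\|\le C\varrho^2$. If $\varrho>c$, the same inequality follows from $\|\widehat\alpha\|\le\|\bar m\|\le C(1+\varrho)$. This proves the second bound. □

### A.2 Proof of Theorem 4.2

#### A.2.1 A rigidity identity

For functions of $(\lambda,z)\in\mathbb R^2\times\mathbb R^2$, define the operators

$$U_k=\lambda_k+\partial_{\lambda_k},\qquad J=\partial_{z_1}U_2-\partial_{z_2}U_1,\qquad L_1=1-\lambda'\nabla_\lambda,\qquad L_2=\Delta_\lambda,$$

where $\Delta$ is the Laplacian. Fix smooth functions $\chi$ and $\rho$ with compact support in the open unit disc. We require $\int\chi(\lambda)\lambda_1\,d\lambda=1$, and that $\rho$ be radial with $\int\rho=1$. Write $\rho_\delta=\delta^{-2}\rho(\cdot/\delta)$. Define the *slope at scale $\delta$* by

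$$\sigma_\delta(H)=\iint\chi(\lambda)\rho_\delta(z)\,\partial_{z_1}H(\lambda,z)\,d\lambda\,dz .$$

Direct calculation and one integration by parts give

$$\sigma_\delta(z'\lambda)=1,\qquad |\sigma_\delta(H)|\le\frac C\delta\sup_{|\lambda|<1,\,|z|<\delta}|H| . \tag{A.1}$$

**Lemma A.1.** *Let $\delta_1=2^j\delta_0$ for an integer $j\ge0$. Suppose $H$ is smooth and $JH=0$ on $\{|\lambda|<1,\ |z|<\delta_1\}$. Then for $L\in\{L_1,L_2\}$,*

$$|\sigma_{\delta_1}(H)-\sigma_{\delta_0}(H)|\le\frac C{\delta_0}\sup|LH| .$$

*Proof.* The commutators are $[U_k,L_1]=\lambda_k-\partial_{\lambda_k}$ and $[U_k,L_2]=-2\partial_{\lambda_k}$. In both cases $[U_i,[U_k,L]]=2\cdot1\{i=k\}$. Hence $[J,[J,L]]=2\Delta_z$. Applying this to $H$ and using $JH=0$ gives

$$2\Delta_zH=J^2(LH). \tag{A.2}$$

The function $\rho-\rho_{1/2}$ is radial and has integral zero. Its logarithmic potential $\varpi$ is therefore smooth, has compact support in the open unit disc, and satisfies $\Delta\varpi=\rho-\rho_{1/2}$. With $\varpi_\delta=\delta^{-2}\varpi(\cdot/\delta)$, we have $\rho_\delta-\rho_{\delta/2}=\delta^2\Delta\varpi_\delta$. Integration by parts and (A.2) yield

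$$\sigma_\delta(H)-\sigma_{\delta/2}(H)=-\frac{\delta^2}2\iint\chi\;\partial_{z_1}\varpi_\delta\;J^2(LH)\,d\lambda\,dz .$$

Move $J^2$ onto the test function. Each resulting term has exactly three derivatives on $\varpi_\delta$, so it has $L^1$ norm at most $C\delta^{-3}$. The difference is thus at most $C\delta^{-1}\sup|LH|$ in absolute value. Summing over $\delta=2\delta_0,4\delta_0,\dots,\delta_1$ proves the lemma. □

#### A.2.2 Weak features cannot be located

Draw $\psi$ from (4.1), with independent uniform indices and signs. Identify $\lambda,z\in\mathbb R^2$ with vectors in $\mathbb R^K$ whose other coordinates are zero. With $B_0=(b_1,\dots,b_K)$, consider one period of the market

$$y=(B_0+\psi z')f+u,\qquad f\sim N(\lambda,I_K),\quad|\lambda|<1. \tag{A.3}$$

Set $\delta_0=\frac14\sqrt{\Xi/N}$.

**Lemma A.2.** *If $|z|\le\delta_0$, then $\mathbb E\|\mathbb E(\psi\mid y,f)\|^2\le CN\delta_0^2/D$.*

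*Proof.* **Step 1. Reduction to orthogonal features.** Write $\psi=\Phi\gamma/\sqrt{Sn}$, where $\Phi$ has columns $\phi_{s,l,j}$ and $\gamma\in\{0,\pm1\}^D$. The matrix $\Gamma=\Phi/\sqrt{2N}$ is a contraction. Condition on $f$ and put $\theta=z'f\sqrt{2N/(Sn)}$. Jointly with $\gamma$, the vector $y-B_0f$ has the law of

$$\Gamma Y+(I-\Gamma\Gamma')^{1/2}Z_1,\qquad Y=\theta\gamma+Z_0,$$

where $Z_0$ and $Z_1$ are independent standard normal vectors. By Jensen's inequality,

$$\mathbb E\big[\|\mathbb E(\psi\mid y,f)\|^2\bigm| f\big]\le2q(\theta),\qquad q(\theta)=\frac{\mathbb E|\mathbb E(\gamma\mid Y)|^2}{Sn}=\frac{\mathbb E[\gamma'\mathbb E(\gamma\mid Y)]}{Sn}.$$

**Step 2. One selection.** The $S$ selections are independent and identically distributed, so we take $S=1$ in computing $q$. Define

$$W_l=\prod_{j\le n}e^{-\theta^2/2}\cosh(\theta Y_{l,j}),\qquad Q_l=W_l\Big/\sum_{i\le M}W_i .$$

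Bayes' rule gives $\mathbb E(\gamma_{l,j}\mid Y)=Q_l\tanh(\theta Y_{l,j})$. By symmetry, we may condition on the first feature being selected with all signs positive. Let $\mathbb E_0$ denote expectation when $Y$ is standard normal. Since $Q_1$ is even in each coordinate, changing measure and symmetrizing gives

$$q(\theta)=\mathbb E_0[W_1Q_1\tanh^2(\theta Y_{1,1})].$$

We have $\mathbb E_0W_l=1$ and $V:=\mathbb E_0W_l^2=\cosh^n(\theta^2)$. Moreover,

$$\mathbb E_0[W_1\tanh^2(\theta Y_{1,1})]\le\min(1,\theta^2+\theta^4)\le2\theta^2,$$

$$\mathbb E_0[W_1^2\tanh^2(\theta Y_{1,1})]=V\tanh(\theta^2)\le V\theta^2 .$$

The event $\sum_{l\ge2}W_l<(M-1)/2$ is independent of the first block. By Chebyshev's inequality its probability is at most $4V/(M-1)$. Outside this event, $Q_1\le2W_1/(M-1)$. Using also $Q_1\le1$, we conclude that

$$q(\theta)\le2\theta^2\min\{1,\,10V/M\}.$$

**Step 3. Averaging over the factors.** Write $|\theta|\le\theta_0|G|$, where $\theta_0^2=\Xi/(8Sn)$ and $G$ is normal with unit variance and mean in $[-1,1]$. Note that $\mathbb E[G^2e^{G^2/8}]\le C$.

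If $\Xi=S$, then $V\le e^{n\theta^2}\le e^{G^2/8}$. Hence $\mathbb Eq(\theta)\le C\theta_0^2/M$.

Otherwise $\Xi=S\sqrt n/\ell$, with $\ell=\log(eM)$. On $\{G^2\le8\ell\}$ we have $V\le e^{n\theta^4/2}\le e^{1/2}$. On the complement we use $q(\theta)\le2\theta^2$ and $\mathbb E[G^21\{G^2>8\ell\}]\le Ce^{-\ell}$. Again $\mathbb Eq(\theta)\le C\theta_0^2/M$.

Finally, $\theta_0^2/M=2N\delta_0^2/D$. □

#### A.2.3 Completion of the proof

We fix $C_0$ first and take $c_0$ small afterwards. Since $D\le N$, we have $r^2\le c_0$. Thus, for each $\psi$ and each $|z|<C_0r$, (A.3) is a fair market.

Let $P_0$ be the projection on the columns of $B_0$. Put $\widetilde\psi=(I-P_0)\psi$ and $\nu=\mathbb E\|\widetilde\psi\|^2$. We have $\|\psi\|^2\in[1/2,2]$ and $\mathbb E\psi\psi'=\Phi\Phi'/D\preceq(2N/D)I$. As $D\ge1/c_0$, it follows that $\nu\ge1/2-2K/D\ge1/4$.

Define the learner's average response by

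$$H(\lambda,z)=\mathbb E\langle\widehat m,\widetilde\psi\rangle,\qquad|\lambda|<1,\quad|z|<C_0r .$$

The expectation is over $\psi$, $f$, $u$ and the learner's randomness.

**Step 1. The response satisfies $JH=0$.** Let $\varphi_k$ be the standard normal density on $\mathbb R^k$. For fixed $\psi$, the density of $y$ is

$$p_{\lambda,z}(y)=\int\varphi_N(y-B_0f-\psi z'f)\,\varphi_K(f-\lambda)\,df .$$

The operator $U_k$ inserts $f_k$ in the integrand. The operator $\partial_{z_i}$ replaces $\varphi_N$ by $-f_i\psi'\nabla\varphi_N$. Their product is symmetric in $i$ and $k$, so $Jp_{\lambda,z}(y)=0$.

These are nondegenerate Gaussian densities. Near any parameter value, their ratios to the density at that value depend smoothly on $(\lambda,z)$ in $L^2$. The output $\widehat m$ is square integrable under each of them. We may therefore differentiate under the expectation, so $H$ is smooth and $JH=0$.

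**Step 2. The slope is large for strong features.** Since $\mathbb E\langle Bf,\widetilde\psi\rangle=\nu z'\lambda$, the risk bound gives $|H-\nu z'\lambda|\le\sqrt2\,r$. Choose $\delta_1=2^j\delta_0$ in $(C_0r/2,C_0r]$, which is possible because $\delta_0\le r/4$. By (A.1), for $C_0$ large enough,

$$\sigma_{\delta_1}(H)\ge\nu-C/C_0\ge3/16 .$$

**Step 3. The slope is small for weak features.** Conditioning on $y$, $f$ and the learner's randomness gives

$$H=\mathbb E\big\langle(I-P_0)(\widehat m-B_0f),\ \mathbb E(\psi\mid y,f)\big\rangle .$$

For $|z|\le\delta_0$, we have $(\mathbb E\|\widehat m-B_0f\|^2)^{1/2}\le r+2\delta_0\le2r$. By Lemma A.2 and Cauchy–Schwarz,

$$|H|\le C\delta_0\sqrt{Nr^2/D}\le C\sqrt{c_0}\,\delta_0 .$$

Thus $|\sigma_{\delta_0}(H)|\le1/16$ for small $c_0$, by (A.1). Lemma A.1 now gives

$$\sup|L_1H|\ge c\delta_0,\qquad\sup|L_2H|\ge c\delta_0, \tag{A.4}$$

with $c$ independent of $c_0$.

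**Step 4. False alpha.** Let $\pi_\psi=\mathbb E[w(f)\varepsilon\mid\psi]$, so that $\|\pi_\psi\|\le\sqrt2\,r$. Differentiating the density of $f$ and using (2.2),

$$L_1H=\mathbb E[w(f)\langle\widehat m,\widetilde\psi\rangle]=\mathbb E\langle\pi_\psi,\widetilde\psi\rangle .$$

By (A.4), some $(\lambda,z,\psi)$ has $|\langle\pi_\psi,\widetilde\psi\rangle|\ge c\delta_0$. In this market $\|\pi\|\ge c\delta_0$. The condition on the window gives $r\eta_T\le4\sqrt{c_0}\,\delta_0$ and $T_\omega\ge C$. Theorem 4.1 proves (i).

Next, $B'\widetilde\psi/N=z\|\widetilde\psi\|^2$, so $\|P\widetilde\psi\|\le Cr$. Therefore

$$\sqrt2\,\|(I-P)\pi\|\ge|\langle\pi,\widetilde\psi\rangle|-|\langle\pi,P\widetilde\psi\rangle|\ge c\delta_0-Cr^2 .$$

The additional condition gives $r^2\le4c_0\delta_0$. Theorem 4.1 proves (ii).

**Step 5. A false factor.** Put $v(f)=\sum_{k\le2}\{(f_k-\lambda_k)^2-1\}$. Then $\mathbb Ev=0$, $\mathbb E[vf]=0$, $\mathbb Ev^2=4$, and

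$$L_2H=\mathbb E[v(f)\langle\widehat m,\widetilde\psi\rangle].$$

By (A.4), we can fix $(\lambda,z,\psi)$ for which the last expectation, taken with $\psi$ fixed, is at least $c\delta_0$ in absolute value. In this market, let $\bar P$ be the top-$K$ eigenprojection of $\operatorname{var}(\widehat m)$, and let $\mu$ be the next eigenvalue.

Since $\|\operatorname{var}(\widehat m)-BB'\|_{\mathrm{op}}\le CNr$, Davis–Kahan gives $\|\bar P\widetilde\psi\|\le\|P\widetilde\psi\|+Cr\le Cr$. Hence

$$c\delta_0\le\big|\mathbb E[v\langle\widehat m,(I-\bar P)\widetilde\psi\rangle]\big|+\big|\mathbb E[v\langle\varepsilon,\bar P\widetilde\psi\rangle]\big|\le2\sqrt{2\mu/N}+Cr^2 .$$

As $r^2\le4c_0\delta_0$, this proves (iii). □

### A.3 Proof of Theorem 4.3

**Lemma A.3.** *Suppose $m$ lies in one of at most $e^\Lambda$ known subspaces of dimension at most $n_0$, where $\Lambda\ge1$. From $y\sim N(m,I_N)$ one can construct $\widehat m$ with*

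$$\mathbb E|\widehat m-m|^2\le C(n_0+\Lambda),\qquad|\mathbb E\widehat m-m|^2\le C(\Lambda+\sqrt{n_0\Lambda}).$$

*Proof.* We may assume $n_0\le N$ and enlarge all the subspaces to dimension $n_0$. Adding and subtracting an independent standard normal vector produces two independent samples $y_i=m+\sqrt2Z_i$, $i=1,2$. Let $\Pi_V$ be the projection on $V$. Choose $\widehat V$ to maximize $|\Pi_Vy_1|^2$, and set $\widehat m=\Pi_{\widehat V}y_2$.

Write $e_V=m-\Pi_Vm$. Comparing $\widehat V$ with a subspace that contains $m$ gives

$$|e_{\widehat V}|^2\le2\sqrt2\,|e_{\widehat V}|\max_{V:\,e_V\ne0}\frac{|e_V'Z_1|}{|e_V|}+4\max_V\big||\Pi_VZ_1|^2-n_0\big| .$$

Union bounds for normal and chi-squared tails give $\mathbb E|e_{\widehat V}|^2\le C(\Lambda+\sqrt{n_0\Lambda})$. Given $y_1$, the estimator has bias $-e_{\widehat V}$ and total variance $2n_0$. Both claims follow. □

In Theorem 4.3, the vector $Bf_t$ lies in one of at most $M^{KS}$ subspaces of dimension at most $K+KSn$. Lemma A.3 gives the risk bound. With $\ell=\log(eM)$, it also gives

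$$N\|\pi\|^2\le2\,\mathbb E|\mathbb E(\varepsilon_t\mid f_t)|^2\le CS(\ell+\sqrt{n\ell})\le C\,\Xi\,\ell^{3/2}.$$

Theorem 4.1 completes the proof. □

### A.4 Proof of Theorem 4.4

(i) Let $\Pi$ average over consecutive bins of size of order $\sqrt{N/p}$. The variance is at most $C\sqrt{p/N}$. Each column of $B$ is constant on all but $p$ bins, so $\|B-\Pi B\|^2\le C\sqrt{p/N}$. This gives the risk bound, and shows that $\Pi B$ has rank $K$.

The fitted vector has mean $\Pi B\lambda$ and covariance $\Pi BB'\Pi+\Pi$. The top $K$ eigenvectors span the columns of $\Pi B$, and their eigenvalues are separated from the rest. The law of large numbers gives $\widehat\alpha\to0$.

(ii) Replace $r^2$ by $\max(r^2,p/N)$, which is still at most $c\sqrt{p/N}$. Let $b_k$ be $\sqrt K$ times the indicator of the $k$th of $K$ consecutive groups of nearly equal size. Take

$$n=1,\qquad S=\lfloor(p-2)/2\rfloor\ge p/6,\qquad M=\lceil Nr^2/(c_0S)\rceil .$$

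Then $2\le M\le2Nr^2/(c_0S)$, and $SM\le N$ for small $c$. Choose $SM$ disjoint intervals of $\lfloor N/(SM)\rfloor$ assets each. Let the $\phi_{s,l,1}$ be $\sqrt{SM}$ times their indicators. Assumption 4.1(i) holds.

The vector $b_k+z\psi$ has at most $2+2S\le p$ jumps. For $|z|\le C_0r$, the squared entries of $z\psi$ are at most

$$C_0^2r^2M\le\frac{2C_0^2Nr^4}{c_0S}\le1$$

when $c$ is small. Thus Assumption 4.1(ii) holds. Here $\Xi=S$, and all the conditions of Theorem 4.2(ii) are met.

(iii) The vector $Bf_t$ has at most $Kp$ jumps. Apply Lemma A.3 with $n_0=Kp+1$ and $\Lambda=Kp\log N$. Then apply Theorem 4.1, using $\|\pi\|\le\sqrt2\,r$ and $r\le C$. □

### A.5 Proof of Theorem 4.5

Let $b_1,\dots,b_K$ be the first $K$ orthonormal polynomials in $x_1$. Choose a small constant $c_2$, then a large constant $C_2$, and set

$$S=1,\qquad R=\big\lceil C_2(Nr^{2+1/\kappa})^{1/(d-1)}\big\rceil,\qquad n=\big\lfloor c_2r^{-1/\kappa}/R\big\rfloor .$$

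The lower bound on $r$ gives $Nr^{2+1/\kappa}\ge1$. The upper bound, with $c$ small, gives $n\ge1$ and

$$n\asymp(Nr^{2+d/\kappa})^{-1/(d-1)} .$$

Index the candidate features by the vectors $l\in\{1,\dots,R\}^d$ whose entries have greatest common divisor one. Their number satisfies

$$R^d\ge M\ge R^d\Big(1-\sum_{i\ge2}i^{-2}\Big)\ge R^d/3 .$$

For $C_2$ large, this gives $Nr^2/c_0\le D\le CNr^2$. Also $\Xi\le\sqrt n\le r^{-1/\kappa}\le Nr^2$.

Fix a smooth function $\phi$ with compact support in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. Writing $\{\cdot\}$ for the fractional part, define

$$\phi_{1,l,j}(x)=\sqrt n\,\phi\big(n\{l'x\}-j+1\big),\qquad j\le n .$$

Distinct candidates $l$ and $\bar l$ are linearly independent. All nontrivial Fourier coefficients of the pair $(\{l'x\},\{\bar l'x\})$ therefore vanish, so the pair is uniform on the unit square. Hence the $D$ functions are orthonormal in the population. The sum of their squares is at most $CD$, and $D\log N/N\to0$. The matrix Chernoff bound, applied to each family, gives Assumption 4.1(i) with probability tending to one.

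Each $\psi$ in (4.1) has the form $g(a'x)$, with $a=l/|l|$. The Hölder norm of $g$ is at most $C(nR)^\kappa\le Cc_2^\kappa/r$. For small $c_2$, Assumption 4.1(ii) thus holds with $A=C_0r$.

Theorem 4.2 and $\log(eM)\le C\log N$ now give the result. For $\widehat\alpha$, note that $r^2\le cN^{-1/2}$ implies $r^2\le c_0\sqrt{\Xi/N}$. □

### A.6 Proof of Theorem 4.6

Write

$$y_t=\alpha+Bf_t+hv_t(\dot\alpha+\dot Bf_t)+e_t+u_t,\qquad\|e_t\|=O(h^2)(1+|f_t|).$$

**Step 1. The factor space.** Divide the matrix of demeaned odd-period returns by $\sqrt{NT}$. The time variation of the parameters contributes operator norm $O_P(h)$. The Gaussian errors contribute $O_P(N^{-1/2}+T^{-1/2})$. With probability tending to one, the sample covariance of the factors has eigenvalues bounded away from zero and infinity. Davis–Kahan gives $\|\widetilde P-P\|_{\mathrm{op}}=O_P(\vartheta)$.

Consequently $\|\widetilde P\alpha\|=O_P(\vartheta\|\alpha\|)$ and $\|(I-\widetilde P)B\|=O_P(\vartheta)$. Let $\widetilde B=(\widetilde b_1,\dots,\widetilde b_K)$. The matrix $G=\widetilde B'B/N$ and its inverse are $O_P(1)$.

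**Step 2. The weights.** Put $\varsigma=N^{-1/2}+\vartheta\|\alpha\|$. For even $t$, the error $u_t$ is independent of $\widetilde B$. Hence

$$\widetilde f_t=Gf_t+hv_t\widetilde B'(\dot\alpha+\dot Bf_t)/N+d_t, \tag{A.5}$$

where the root mean square of $|d_t|$ over $t$ is $O_P(\varsigma+h^2)$.

For any scalar $a$ and vector $b$, we have $\mathbb E(a+b'f_t)^2\ge c(a^2+|b|^2)$, because $\lambda_t$ is bounded. The $v_t$ are equally spaced over an interval of length close to one. Thus the sample second moment of $(1,v_t,f_t,v_tf_t)$ has an inverse of order $O_P(1)$. By (A.5), the same holds with $\widetilde f_t$ in place of $f_t$. The minimum-norm weights therefore satisfy $\tau^2=O_P(1/T)$.

By Cauchy–Schwarz, any sum weighted by $w_t$ or $w_tv_t$ is at most $O_P(1)$ times the root mean square of its summands. The constraint $\sum w_tv_t\widetilde f_t=0$ and (A.5) give

$$\Big|\sum w_tv_tf_t\Big|=O_P(\varsigma+h).$$

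The constraints $\sum w_t\widetilde f_t=0$ and $\sum w_tv_t=0$ then give

$$\Big|\sum w_tf_t\Big|=O_P(\varsigma+h^2).$$

**Step 3. The decomposition.** Since $\widetilde P\sum w_ty_t=0$, we have $y^\circ=\alpha+\zeta+\tau u$, where

$$\zeta=-\widetilde P\alpha+(I-\widetilde P)\Big(B\sum w_tf_t+h\dot B\sum w_tv_tf_t+\sum w_te_t\Big),$$

$$u=\tau^{-1}(I-\widetilde P)\sum w_tu_t+\widetilde Pu_0 .$$

Steps 1 and 2 give the stated bound on $\|\zeta\|$. Condition on the odd periods, on all the factors, and on $\widetilde Pu_t$ for even $t\ge2$. This fixes the weights and $\zeta$. The vectors $(I-\widetilde P)u_t$ for even $t$ remain independent $N(0,I-\widetilde P)$. Hence $u$ is conditionally $N(0,I_N)$.

**Step 4. Least squares.** Let $a\in\mathcal N$ be closest to $\alpha$. The inequality $\|y^\circ-\widetilde\alpha\|\le\|y^\circ-a\|$ implies

$$\|\widetilde\alpha-a\|\le2\|\alpha-a\|+2\|\zeta\|+2\tau\max_{b\in\mathcal N\setminus\{a\}}\frac{|\langle u,b-a\rangle|}{\|b-a\|}.$$

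Each ratio is the absolute value of an $N(0,1/N)$ variable. The maximum is therefore $O_P(\sqrt{\log|\mathcal N|/N})$, which completes the proof. □
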